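# Dual Adaptation without Luck: Exact Memoryless Multipliers for Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural Dual Adaptation (SDLA) recomputes the Lagrange multiplier of a constrained Markov decision process (CMDP) from the return distribution of the current policy. It keeps no dual state, but its exactness guarantee requires a parameter matched to the unknown optimum. We ask what a memoryless multiplier must observe to be exact. No function of the return distribution converges globally on all CMDPs. We then remove the contribution of chance from each return, leaving a sum of advantages. SDLA's centered log-sum-exp objective becomes an upper bound on the entropy-regularized dual and, at every best response, agrees with it to third order. Minimizing this bound converges globally without a stepsize, for any number of constraints. Local convergence is cubic, which is optimal for this information. Without entropy regularization, imitating the reweighted trajectories gives a dimension-free $O(1/T)$ last-iterate rate and can keep every iterate feasible.

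**Index Terms.** Safe reinforcement learning, constrained Markov decision processes, majorization–minimization.

## 1 Introduction

Lagrangian methods usually accumulate constraint errors in a multiplier. SDLA, introduced by Yu et al. [1], instead minimizes

$$
\tau\log\mathbb E_\pi e^{(R-\lambda C)/\tau}+\lambda(d-c_\pi)+\frac{\lambda^2}{2\beta}\tag{1}
$$

afresh for each policy. Here $R,C$ are discounted returns, $c_\pi$ is the mean cost, and $d$ is the budget. Their convergence theorem requires a small loop gain, and their optimality result computes $\beta$ from the solution.

Are these restrictions the price of keeping no dual state, or do they come from the data entering (1)? We show that they come from the data. A return splits into its mean, a *skill* term due to the agent's actions, and a *luck* term due to transitions [2]. The return distribution does not reveal this split. We keep the trajectory weighting and centering of (1), apply them to skill alone, and delete the quadratic term. Table 1 summarizes the outcome.

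**Table 1.** Multiplier updates for an entropy-regularized CMDP with $m$ constraints and an exact actor.

| Method | Information used | Guarantee |
|---|---|---|
| Dual descent [3], [4] | Past multipliers, mean cost | Sublinear; needs a stepsize |
| Bisection, cutting planes [3], [5] | Past multipliers and costs | Linear; rate degrades with $m$ |
| SDLA [1] | Law of returns | Linear under small gain; exact for matched $\beta$ |
| Any return-law response | Law of returns | Fails on some CMDP (Proposition 2.1) |
| **This paper** | Law of skills, mean cost | Linear uniformly in $m$; locally cubic |

The paper makes three contributions.

**Information barrier.** Every return-law response, continuous or not, can miss an active budget by 5% forever on a three-state CMDP.

**Exact response of optimal order.** The luck-free response converges from every initial multiplier. With one constraint, the local error obeys $\theta_{t+1}\le K\theta_t^3$ in natural units, where $K$ is an absolute constant. No response to the same information has higher order.

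**Feasible single-loop updates.** The same weights define an imitation step. From a strictly feasible start, it improves reward monotonically, never violates a constraint, and converges at rate $O(1/T)$.

## 2 Preliminary

### 2.1 Constrained Markov Decision Process

Consider a finite CMDP with discount $0<\gamma<1$, an arbitrary initial distribution $\rho$, reward $0\le r\le R_{\max}$, and costs $c=(c_1,\dots,c_m)$ with $0\le c_i\le C_{\max}$. Put $\bar R=R_{\max}/(1-\gamma)$ and $\bar C=C_{\max}/(1-\gamma)$. With discounted entropy $H$ and $\alpha\ge0$, the problem is

$$
J_\alpha^\star=\max_\pi\{J_\alpha(\pi):c_\pi\le d\},\qquad J_\alpha=J^r+\alpha H,\quad c_\pi=J^c(\pi).
$$

Let $\pi^\star$ be an optimal stationary policy.

An *episode* stops after each action with probability $1-\gamma$. Its length is $N$, its law is $\mathbb P_\pi$, and functions of the state vanish at $s_N$. For a full-support policy, let $V^r,V^c$ be the value functions of $r-\alpha\log\pi$ and $c$. The advantages

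$$
A^r=r-\alpha\log\pi+\gamma PV^r-V^r,\qquad A^c=c+\gamma PV^c-V^c
$$

have mean zero under $\pi$ at each state.

### 2.2 Related Methods

Ying et al. [3] analyze accelerated dual descent and single-constraint bisection. Gladin et al. [5] need $O(m\log(m/\delta))$ outer iterations for accuracy $\delta$, under an ergodicity assumption. For unregularized CMDPs, Liu et al. [6] obtain $O(m\log T/T)$ for averaged iterates. Without coverage assumptions, Lu et al. [4] obtain last-iterate complexity $\tilde O(\delta^{-2})$ with inner loops and $\tilde O(\delta^{-3.5})$ with a warm-started single loop. Fatkhullin et al. [7] reach $\tilde O(\delta^{-1})$ under a well-conditioned convex reparameterization. These guarantees allow infeasible iterates. Log barriers maintain feasibility, at slower proved rates in a sampled setting [8].

CPO [9] and CVPO [10] also recompute their multipliers at each step. Reward- and advantage-weighted regression [11], [12] weight each action by its own return or advantage. Our weights use the advantages of the whole episode.

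Several ingredients are known:

- The skill–luck decomposition is due to Pan and Schölkopf [2].
- Our upper bound combines the optimism of control as inference [13] with the martingale penalties of information relaxation [14].
- Minimizing a bound on an entropic dual goes back to iterative scaling [15].
- Schlaginhaufen and Kamgarpour [16] use pseudo-self-concordance of finite-horizon soft values. Stable curvature is known to give linear rates without strong convexity [17].
- Theorem 4.3 uses the feasibility margins of the moving-balls method [18] and the relative-entropy potential of [19].

To our knowledge, the third-order agreement, the resulting algorithms and rates, and both lower bounds are new.

### 2.3 Policy Dual and Return-Law Responses

Let $\alpha>0$, and write $\mathcal L(\pi,\lambda)=J_\alpha(\pi)+\lambda\cdot(d-c_\pi)$ and $D(\lambda)=\max_\pi\mathcal L(\pi,\lambda)$. We use the following standard facts [3], [4]. The dual $D$ is convex, and the soft-optimal policy $B(\lambda)$ and its value $V_\lambda^\star$ satisfy

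$$
\alpha\log B(\lambda)=r-\lambda\cdot c+\gamma PV_\lambda^\star-V_\lambda^\star,\qquad \nabla D(\lambda)=d-c_{B(\lambda)}.\tag{2}
$$

Let $\lambda^\star$ minimize $D$ over $\mathcal M=\{\lambda\ge0:\|\lambda\|_1\le\lambda_{\max}\}$. If a strictly feasible policy exists and the cap is large enough, then $D(\lambda^\star)=J_\alpha^\star$.

A response $\Lambda$ drives the loop $\lambda_{t+1}=\Lambda(B(\lambda_t))$. The exact delayed updates of [1] interleave two copies of this loop. Call $\Lambda$ a *return-law response* if it sees the policy and the transition kernel only through the joint law of $(R,C)$. The minimizer of (1) is an example.

**Proposition 2.1 (Return laws are insufficient).** *Let $m=1$, $d=\gamma\bar C/2$, and $\lambda_{\max}\ge6\alpha/(\gamma\bar C)$. For every return-law response there are a three-state, two-action CMDP with $0<\lambda^\star<\lambda_{\max}$ and an initial multiplier such that*

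$$
|c_{B(\lambda_t)}-d|=d/20\qquad\text{for all }t.
$$

This is the familiar choice between offset and oscillation in proportional control, here for arbitrary functions of the return law. Appendix A contains all proofs.

## 3 Luck-Free Dual Adaptation

### 3.1 Surrogate Dual Formulation

The *skills* of an episode, relative to $\pi$, are

$$
\widetilde R=\sum_{t<N}A^r(s_t,a_t),\qquad \widetilde C=\sum_{t<N}A^c(s_t,a_t).
$$

The performance difference identity [20] states that every policy $\pi'$ satisfies

$$
\mathbb E_{\pi'}\widetilde C=c_{\pi'}-c_\pi,\qquad\text{and, if }\alpha=0,\qquad \mathbb E_{\pi'}\widetilde R=J^r(\pi')-J^r(\pi).\tag{3}
$$

**Definition 3.1 (Luck-free surrogate).** For a full-support policy, set

$$
g_\pi(\lambda;\tau)=\tau\log\mathbb E_\pi e^{(\widetilde R-\lambda\cdot\widetilde C)/\tau}+\lambda\cdot(d-c_\pi).
$$

For $\alpha>0$, put $G_\pi=J_\alpha(\pi)+g_\pi(\cdot\,;\alpha)$ and let $\Lambda(\pi)$ be any minimizer of $G_\pi$ over $\mathcal M$.

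The function $G_\pi$ may take the value $+\infty$. It is convex, and lower semicontinuous by Fatou's lemma, so a minimizer exists.

At $\pi=B(\ell)$, equation (2) gives $\widetilde R=\ell\cdot\widetilde C$. The skills therefore reveal the multiplier that produced the policy, and the actor supplies the memory that the response lacks.

### 3.2 Structural Properties

Below, $K$ denotes absolute constants and $\epsilon_0$ is a sufficiently small absolute constant. Neither depends on $\gamma$, $m$, or the CMDP. Write $\|u\|_\ell^2=\mathbb E_{B(\ell)}(u\cdot\widetilde C)^2$, with skills taken relative to $B(\ell)$.

**Theorem 3.2 (Majorization and third-order contact).**

*(i) For every full-support policy $\pi$ and every $\lambda$, we have $G_\pi(\lambda)\ge D(\lambda)$.*

*(ii) If $\pi=B(\ell)$ and $\epsilon=\bar C\|\lambda-\ell\|_1/\alpha\le\epsilon_0$, then for all $u\in\mathbb R^m$,*

$$
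G_\pi(\lambda)-D(\lambda)\le\frac{K\epsilon^2}{\alpha}\|\lambda-\ell\|_\ell^2\le K\alpha\epsilon^4,
$$

$$
|u\cdot(\nabla G_\pi-\nabla D)(\lambda)|\le\frac{K\epsilon^2}{\alpha}\|\lambda-\ell\|_\ell\,\|u\|_\ell.\tag{4}
$$

*Proof sketch.* The gap equals $\alpha\log\mathbb E_{B(\lambda)}e^L$, where $L$ is the luck in the gain from reoptimizing the policy. This variable has mean zero, is of second order, and is orthogonal to every skill.

Thus the episodes of one best response determine three derivatives of a dual function whose definition reoptimizes the policy.

## 4 Theoretical Guarantees

### 4.1 Convergence

Take any $\lambda_0\in\mathcal M$. At step $t$, the actor returns a full-support policy $\pi_t$ with a small soft Bellman residual, and the multiplier responds:

$$
\|A^r-\lambda_t\cdot A^c\|_\infty\le\alpha\sqrt{1-\gamma}\,\xi_t,\qquad \lambda_{t+1}=\Lambda(\pi_t).
$$

The exact actor $\pi_t=B(\lambda_t)$ has $\xi_t=0$. Define

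$$
\Gamma_t=D(\lambda_t)-D(\lambda^\star),\qquad \theta_t=\bar C\|\lambda_t-\lambda^\star\|_1/\alpha.
$$

Call the costs *independent* if no $u\ne0$ makes $u\cdot c_\pi$ constant in $\pi$. By (3), each $\|\cdot\|_\ell$ is then a norm. Let $\chi_t$ be the ratio of the largest to the smallest value of $\|u\|_{\lambda_t}$ on $\|u\|_1=1$. These ratios are bounded by continuity and compactness, and equal $1$ when $m=1$.

**Theorem 4.1 (Global linear and local cubic convergence).**

*(i) If $\xi_t\le\epsilon_0/4$, then*

$$
\Gamma_{t+1}\le(1-\eta)\Gamma_t+\alpha\xi_t^2,\qquad \eta=\min\Big\{\frac12,\frac{\epsilon_0\alpha}{8\bar C\lambda_{\max}}\Big\}.
$$

*(ii) With independent costs and an exact actor, $\lambda_t\to\lambda^\star$. Whenever $\chi_t\theta_t\le\epsilon_0$,*

$$
\theta_{t+1}\le K\chi_t\theta_t^3.
$$

*(iii) If in addition $m=1$ and $0<\delta\le1/2$, then $\theta_t\le\delta$ for every*

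$$
t\ge\frac{8\bar C\lambda_{\max}}{\epsilon_0\alpha}+\log_3\log_2\frac1\delta.
$$

No small-gain or coverage condition is imposed. The rates in (i) and (iii) need no lower bound on the curvature of $D$. For small $\alpha$, bisection reaches the local regime sooner. The gains over [3], [5] are the dependence on final accuracy and on $m$.

### 4.2 Feasibility and Reward Bounds

**Corollary 4.2 (Primal accuracy).** *If $D(\lambda^\star)=J_\alpha^\star$, then $B(\lambda_t)$ violates each constraint by at most $\bar C\sqrt{\Gamma_t/(2\alpha)}$. Its regularized reward gap is at most $\lambda_{\max}$ times this quantity.*

We next remove both the best response and the entropy term. Let $\alpha=0$ and $\tau(\lambda)=32(\bar R+\bar C\|\lambda\|_1)$. Starting from a full-support policy $\pi_0$, repeat the following steps.

1. Choose $\lambda_t$ to minimize $g_{\pi_t}(\lambda;\tau(\lambda))$. This function is convex on $\lambda\ge0$, since its first term is a perspective.
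2. Let $q_t$ be the law $\mathbb P_{\pi_t}$ reweighted by $e^{(\widetilde R-\lambda_t\cdot\widetilde C)/\tau(\lambda_t)}$.
3. Let $\pi_{t+1}(\cdot\mid s)$ be the law of the action at $s$ under $q_t$. This is the weighted maximum-likelihood policy, given explicitly in (10).

Write $J^\star=J_0^\star$ and $\Phi_0=\mathrm{KL}(\mathbb P_{\pi^\star}\|\mathbb P_{\pi_0})$. Then $\Phi_0\le\log(1/\min\pi_0)/(1-\gamma)$.

**Theorem 4.3 (Single-loop last-iterate convergence).**

*(i) Suppose $c_{\pi_0}\le d-\sigma\mathbf 1$ with $\sigma>0$, and minimize over all $\lambda\ge0$ in step 1. Then every iterate is strictly feasible, $J^r(\pi_t)$ is nondecreasing, and with $\Delta=J^\star-J^r(\pi_0)$,*

$$
J^\star-J^r(\pi_T)\le\frac{32(\bar R+\bar C\Delta/\sigma)\,\Phi_0}{T}.
$$

*(ii) For any full-support $\pi_0$, minimizing over $\mathcal M$ gives*

$$
J^\star-J^r(\pi_T)+\lambda_{\max}\|[c_{\pi_T}-d]_+\|_\infty\le\frac{32(\bar R+\bar C\lambda_{\max})\,\Phi_0}{T}.
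$$

In (ii), suppose $\lambda_{\max}$ exceeds the $\ell_1$ norm of an optimal multiplier by at least one. Then duality bounds the reward gap and the violation separately by the right side. Neither part involves $|\mathcal S|$, an explicit factor of $m$, or a distribution mismatch coefficient.

### 4.3 Optimality

**Proposition 4.4 (Order three is optimal).** *Fix $\ell\in[0,\lambda_{\max})$. There are pairs of single-constraint CMDPs, with a common budget and arbitrarily small positive errors $\theta=\bar C|\ell-\lambda^\star|/\alpha$, in which $(R,C,\widetilde R,\widetilde C)$ has the same law under $B(\ell)$. For every number $\lambda^+$, one member of the pair satisfies*

$$
\bar C|\lambda^+-\lambda^\star|/\alpha\ge\gamma^2\theta^3/44.
$$

For $m=1$ and $\gamma\ge1/2$, the one-step bound of Theorem 4.1(ii) is therefore optimal up to an absolute constant. This holds even among responses that observe returns and skills jointly.

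## 5 Practical Implementation

In a tabular model, evaluating the surrogate amounts to solving the linear system in (10). With a frozen batch, one replaces each return in SDLA by a sum of critic advantages. Sampled temporal-difference residuals are not a substitute, since they telescope back to the return. The weights in Theorem 4.3 have second moment bounded by an absolute constant, by Lemma A.1.

Our iteration counts refer to policy updates. Each update also solves an $m$-dimensional convex problem under the current episode law, which uses more information than one policy gradient. The results concern population quantities. We do not analyze sampling error or report experiments.

## 6 Conclusion

No multiplier computed from the return distribution converges globally on all CMDPs. Once luck is removed, SDLA's trajectory weighting and centering give an exact response of the best possible local order. They also give a feasible single-loop method with a dimension-free last-iterate rate.

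## Appendix A. Proofs

### A.1 Proof of Proposition 2.1

Take $r=0$, a cost-free initial state, and two absorbing states with costs $0$ and $C_{\max}$. Action $j\in\{0,1\}$ leads to the costly state with probability $p+j\nu$. Then $C\in\{0,2d\}$, so the mean cost determines the return law. In the variable $y=2d\lambda/\alpha$, equation (2) gives

$$
\frac{c_{B(\lambda)}}{2d}=p+f_\nu(y),\qquad f_\nu(y)=\frac{\nu}{1+e^{\nu y}}.
$$

Put $y_0=\frac52\log2$. The range of $y$ contains $[0,6]$, and hence $[0,3y_0]$. At $0,y_0,2y_0,3y_0$, the decreasing function $f_{2/5}$ equals $\frac15,\frac2{15},\frac2{25},\frac2{45}$.

Let $y_\pm$ be the responses to the normalized costs $\frac12\pm\frac1{40}$.

- **Case $y_+\le2y_0$.** Take $\nu=\frac25$ and choose $p$ so that the normalized cost at $y_+$ is $\frac12+\frac1{40}$. Then $y_+$ is a fixed point. The cost at $3y_0$ is below $\frac12$, because $\frac2{25}-\frac2{45}>\frac1{40}$.
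- **Case $y_-\ge y_0$.** Take $\nu=\frac25$ and make the cost at $y_-$ equal to $\frac12-\frac1{40}$. Then $y_-$ is a fixed point. The cost at $0$ exceeds $\frac12$, because $\frac15-\frac2{15}>\frac1{40}$.
- **Remaining case.** Here $f_{2/5}(y_-)-f_{2/5}(y_+)>\frac2{15}-\frac2{25}>\frac1{20}$. The difference tends to zero with $\nu$, so some $\nu\in(0,\frac25)$ makes it equal to $\frac1{20}$. Choose $p$ so that the costs at $y_\mp$ are $\frac12\pm\frac1{40}$. The two points form a cycle.

In each case $0<p<p+\nu<1$, and the strictly decreasing cost crosses $d$ inside $(0,\lambda_{\max})$. ∎

### A.2 Moment Bounds

Reveal an episode in alternating *chance steps* (the next state, or stopping) and *action steps*. Skills are martingales under $\mathbb P_\pi$ that move only at action steps. We identify a martingale with its final value.

Call a martingale $M$ with $M_0=0$ *$\epsilon$-bounded* if, for every initial distribution, its increments have size at most $\epsilon$ and $\mathbb E[(M-M_n)^2\mid\mathcal F_n]\le\epsilon^2/4$ for all $n$. By Minkowski's inequality, these bounds add under sums. We use two examples.

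- The skill $u\cdot\widetilde C$ is $\bar C\|u\|_1$-bounded. Indeed, $u\cdot c(s_{N-1},a_{N-1})/(1-\gamma)$ lies in an interval of that length, and the action increments of its Doob martingale are $u\cdot A^c$. Likewise, $\widetilde R$ is $\bar R$-bounded when $\alpha=0$.
- A sum of mean-zero action increments of size at most $\sqrt{1-\gamma}\,\xi$ is $2\xi$-bounded, since the expected remaining length is at most $1/(1-\gamma)$.

**Lemma A.1.** *If $M$ is $\epsilon$-bounded and $2\le p\le4$, then $\mathbb E[|M|^pe^{|M|/(8\epsilon)}]\le K\epsilon^{p-2}\,\mathbb EM^2$.*

*Proof.* This is the John–Nirenberg argument [21]. Let $M^*=\sup_n|M_n|$. Kolmogorov's inequality gives $\mathbb P(M^*>\epsilon)\le\mathbb EM^2/\epsilon^2$. When $|M_n|$ first exceeds $a$, it is at most $a+\epsilon$. Applying the inequality from that time gives $\mathbb P(M^*>a+2\epsilon)\le\frac14\mathbb P(M^*>a)$.

The event $(2k+1)\epsilon<|M|\le(2k+3)\epsilon$ therefore contributes at most

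$$
(2k+3)^pe^{(2k+3)/8}4^{-k}\epsilon^{p-2}\,\mathbb EM^2,
$$

which is summable over $k\ge0$. The event $|M|\le\epsilon$ contributes at most $e^{1/8}\epsilon^{p-2}\mathbb EM^2$. ∎

### A.3 Proof of Theorem 3.2

For a full-support policy $\pi$ and a multiplier $\lambda$, put

$$
x=\frac{A^r-\lambda\cdot A^c}{\alpha},\qquad X=\sum_{t<N}x(s_t,a_t),\qquad \psi=\log\mathbb E_\pi e^X,\qquad v=\mathbb E_\pi X^2.
$$

Let $w=(V_\lambda^\star-V^r+\lambda\cdot V^c)/\alpha\ge0$ and $\omega=\mathbb E_\rho w$. Then

$$
G_\pi(\lambda)=\mathcal L(\pi,\lambda)+\alpha\psi,\qquad D(\lambda)=\mathcal L(\pi,\lambda)+\alpha\omega.\tag{5}
$$

**Majorization.** Equation (2) gives $\log(B(\lambda)/\pi)=x+\gamma Pw-w$. Summing over an episode,

$$
\frac{d\mathbb P_{B(\lambda)}}{d\mathbb P_\pi}=e^{X-L-\omega},\qquad L=w(s_0)-\omega+\sum_{t<N}\big[w(s_{t+1})-\gamma Pw(s_t,a_t)\big].\tag{6}
$$

Under every policy, $L$ is a mean-zero martingale that moves only at chance steps. Jensen's inequality gives $\psi-\omega=\log\mathbb E_{B(\lambda)}e^L\ge0$, which proves (i).

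From now on assume only that $X$ is $\epsilon$-bounded with $\epsilon\le\epsilon_0$. Expectations and $L^p$ norms refer to $\mathbb P_\pi$. Lemma A.1 gives $|\mathbb Ee^X-1-v/2|\le K\epsilon v$. Since $v\le\epsilon^2/4$, it follows that $|\psi-v/2|\le K\epsilon v$. In particular, $\omega\le\psi\le\frac35v$. Applying this from each initial state gives $\|w\|_\infty\le\frac3{20}\epsilon^2$.

**Size of the luck term.** Average $\log(B(\lambda)/\pi)$ over $\pi(\cdot\mid s)$. This gives $w=k+\gamma P_\pi w$, where $k(s)=\mathrm{KL}(\pi(\cdot\mid s)\|B(\lambda)(\cdot\mid s))\ge0$. Hence $L$ collects the chance increments of the Doob martingale of $S=\sum_{t<N}k(s_t)$. From any state $s$,

$$
\mathbb E_sS^2\le2\,\mathbb E_s\sum_{t<N}k(s_t)w(s_t)\le2\|w\|_\infty w(s).
$$

The increments of $L$ are at most $\|w\|_\infty$ in size. Therefore $L$ is $\epsilon^2$-bounded, and $\mathbb EL^2\le2\|w\|_\infty\omega\le\epsilon^2v$.

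**Values.** Skills and $L$ move at different steps, so $\mathbb EL=\mathbb E[XL]=0$ and $\mathbb E[\widetilde CL]=0$. By (6), $e^\omega=\mathbb Ee^{X-L}$. Since $\psi\ge\omega\ge0$,

$$
\psi-\omega\le e^\psi-e^\omega=\mathbb E[e^X(1-e^{-L})]\le\mathbb E[e^XL]=\mathbb E[(e^X-1-X)L].
$$

Lemma A.1 gives $\|e^X-1-X\|_2\le K\epsilon\sqrt v$. By Cauchy–Schwarz, for small $\epsilon_0$,

$$
\psi-\omega\le K\epsilon^2v,\qquad \tfrac25v\le\omega\le\psi\le\tfrac35v.\tag{7}
$$

**Gradients.** Let $Y=u\cdot\widetilde C$. Lemma A.1 justifies differentiating $G_\pi$ under the expectation. Equations (2), (3) and (6) give

$$
u\cdot(\nabla D-\nabla G_\pi)=\mathbb E\big[Y(e^{X-\psi}-e^{X-L-\omega})\big]=e^{-\omega}\,\mathbb E[Y(L+Z)],
$$

where

$$
Z=(e^{\omega-\psi}-1)e^X+(1-e^{-L}-L)+(e^X-1)(1-e^{-L}).
$$

By (7) and Lemma A.1, the first two terms have $L^2$ norms at most $K\epsilon^2v$ and $K\epsilon^3\sqrt v$. The norm of the third is at most

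$$
\|e^X-1\|_4\,\|1-e^{-L}\|_4\le K(\epsilon^2v)^{1/4}(\epsilon^6v)^{1/4}=K\epsilon^2\sqrt v.
$$

Since $\mathbb E[YL]=0$, the gradient difference is at most $K\epsilon^2\sqrt v\,\|Y\|_2$ in size.

Finally, if $\pi=B(\ell)$, then $X=(\ell-\lambda)\cdot\widetilde C/\alpha$. It is $\epsilon$-bounded for the $\epsilon$ in (ii), and $\sqrt v=\|\lambda-\ell\|_\ell/\alpha$. This proves (ii). ∎

### A.4 Proof of Theorem 4.1

Write $\ell=\lambda_t$ and $G=G_{\pi_t}$, and regard $X,v,\psi,\omega$ as functions of $\lambda$.

**(i) Global contraction.** Put $\lambda'=\ell+2\eta(\lambda^\star-\ell)$ and $\bar\lambda=(\ell+\lambda')/2$. Both lie in $\mathcal M$. The martingale $X(\ell)$ is $2\xi_t$-bounded, and $\bar C\|\lambda'-\ell\|_1/\alpha\le\epsilon_0/2$. Hence (7) holds along the segment from $\ell$ to $\lambda'$.

Since $X$ is affine in $\lambda$, we have $v(\bar\lambda)\le v(\ell)+v(\lambda')/3$. Thus

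$$
\psi(\bar\lambda)\le\tfrac35v(\ell)+\tfrac15v(\lambda')\le\xi_t^2+\tfrac12\omega(\lambda').
$$

Majorization, equation (5), $\omega(\ell)\ge0$, and convexity now give

$$
\begin{aligned}
D(\lambda_{t+1})\le G(\lambda_{t+1})\le G(\bar\lambda)&\le\tfrac12\big[D(\ell)+D(\lambda')\big]+\alpha\xi_t^2\\
&\le(1-\eta)D(\ell)+\eta D(\lambda^\star)+\alpha\xi_t^2.
\end{aligned}
$$

**(ii) Cubic step.** For $\pi=B(\ell)$, the function $\mathcal L(\pi,\cdot)$ is the tangent to $D$ at $\ell$. By (5) and (7), independent costs make $D$ strictly convex. So $\lambda^\star$ is unique, and (i) implies $\lambda_t\to\lambda^\star$. Part (i) also settles the case $\theta_t=0$.

Write $\theta=\theta_t>0$ and $\chi=\chi_t$. The definition of $\chi$ gives

$$
\|u\|_1\|z\|_\ell\le\chi\|u\|_\ell\|z\|_1\qquad\text{for all }u,z.\tag{8}
$$

Suppose $\bar C\|\lambda-\ell\|_1/\alpha\le2\theta$. Then $\alpha\,u^\top\nabla^2G(\lambda)u$ is the variance of $Y=u\cdot\widetilde C$ under the density $e^{X-\psi}$. Lemma A.1 gives $\|e^{X-\psi}-1\|_2\le K\sqrt v$ and $\|Y^2\|_2\le K\bar C\|u\|_1\|u\|_\ell$. By Cauchy–Schwarz and (8), this variance is at least

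$$
\|u\|_\ell^2-K\bar C\|u\|_1\|u\|_\ell\sqrt v-Kv\|u\|_\ell^2\ge(1-K\chi\theta)\|u\|_\ell^2\ge\tfrac12\|u\|_\ell^2.\tag{9}
$$

Let $u=\lambda_{t+1}-\lambda^\star$, which we may assume is nonzero, and let $s=\min\{1,\theta/\theta_{t+1}\}$. Bound (9) holds on the segment from $\lambda^\star$ to $\lambda^\star+su$. Since $\lambda_{t+1}$ minimizes the convex function $G$, we have $u\cdot\nabla G(\lambda^\star+su)\le0$. Also $u\cdot\nabla D(\lambda^\star)\ge0$. Hence (9) and (4) give

$$
\frac{s}{2\alpha}\|u\|_\ell^2\le-u\cdot\nabla G(\lambda^\star)\le\frac{K\theta^2}{\alpha}\|\lambda^\star-\ell\|_\ell\,\|u\|_\ell.
$$

By (8), $\min\{\theta_{t+1},\theta\}=s\theta_{t+1}\le K\chi\theta^3$. For small $\epsilon_0$ the right side is below $\theta$, so the minimum is $\theta_{t+1}$.

**(iii) Entry time.** Let $h=\epsilon_0\alpha/\bar C$ and suppose $\theta_t>\epsilon_0$. We treat $\ell+h<\lambda^\star$; the other side is symmetric. Put $p=-D'(\ell)$ and $v=v(\ell+h)$. Since $D(\ell+h)\le D(\ell)$, bound (7) gives $ph\ge\frac25\alpha v$. Therefore

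$$
D(\lambda_{t+1})\le G(\ell+h/2)\le D(\ell)-\frac{ph}2+\frac{3\alpha v}{20}\le D(\ell)-\frac{ph}8\le D(\ell+h/8).
$$

The nested intervals $\{\lambda\in\mathcal M:D(\lambda)\le D(\lambda_t)\}$ thus lose the segment $[\ell,\ell+h/8)$ at this step. This can happen at most $8\lambda_{\max}/h$ times.

Take $K\ge1$ in (ii) and $\sqrt K\epsilon_0\le1/2$. Once $\theta_t\le\epsilon_0$, part (ii) gives $\theta_{t+j}\le2^{-3^j}$. ∎

### A.5 Proof of Corollary 4.2

Let $\pi=B(\lambda_t)$. Summing (2) along episodes of $\pi^\star$ gives

$$
\alpha\,\mathrm{KL}(\mathbb P_{\pi^\star}\|\mathbb P_\pi)=D(\lambda_t)-\mathcal L(\pi^\star,\lambda_t)\le\Gamma_t.
$$

Each mean cost is the expectation of $c_i(s_{N-1},a_{N-1})/(1-\gamma)\in[0,\bar C]$. Pinsker's inequality gives $\|c_\pi-c_{\pi^\star}\|_\infty\le\bar C\sqrt{\Gamma_t/(2\alpha)}$. Finally, $\mathcal L(\pi,\lambda_t)\ge\mathcal L(\pi^\star,\lambda_t)$ gives $J_\alpha^\star-J_\alpha(\pi)\le\lambda_t\cdot(c_{\pi^\star}-c_\pi)$. ∎

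### A.6 Imitating a Reweighted Law

A reweighted law also changes the transition probabilities, which no policy can imitate. For skills, the resulting error is only linear in relative entropy.

**Lemma A.2.** *Let $\alpha=0$ and let $\pi$ have full support. Let $q$ be an episode law with $\mathbb E_qN<\infty$ whose actions follow a stationary policy $\pi^+$ and whose chance steps are arbitrary. With $\kappa=\mathrm{KL}(q\|\mathbb P_\pi)$,*

$$
|J^r(\pi^+)-J^r(\pi)-\mathbb E_q\widetilde R|\le30\bar R\kappa,\qquad \|c_{\pi^+}-c_\pi-\mathbb E_q\widetilde C\|_\infty\le30\bar C\kappa.
$$

*Proof.* We use a special function in the manner of Burkholder [22]. By scaling, it suffices to treat a reward with $\bar R=1$. Let $V_n$ and $U_n$ be the Doob martingales of $r(s_{N-1},a_{N-1})/(1-\gamma)\in[0,1]$ under $\mathbb P_\pi$ and $\mathbb P_{\pi^+}$.

Put $u=U-V\in[-1,1]$ and $y=V-\frac12$, and denote their increments by $a$ and $b$. The process $u$ starts at $J^r(\pi^+)-J^r(\pi)$ and ends at zero. At action steps $b=A^r$, and $a+b$ has conditional mean zero under $q$. Hence the error to be bounded is $|\mathbb E_q\sum_{\rm chance}a|$.

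Let $F(u,y)=u^2(3+y^2)/4$, so that $|F_u|\le\frac{13}8|u|$ and $|F_y|\le\frac14|u|$. Write the increment of $F$ as $F_ua+F_yb+\mathcal R$, with derivatives taken before the step. With $y'=y+b$ we have $|y+y'|\le1$, and expansion gives

$$
4\mathcal R=a^2(3+y'^2)+2uab(y+y')+u^2b^2\ge a^2+\tfrac12u^2b^2.
$$

Since $F$ starts nonnegative and ends at zero, $\sum(F_ua+F_yb)\le-\sum\mathcal R$ on every episode. Fix a sign and define

$$
\zeta=\begin{cases}\pm a-F_ua-F_yb&\text{at chance steps},\\ (F_u-F_y)\,b&\text{at action steps}.\end{cases}
$$

Then

$$
\pm\sum_{\rm chance}a=\sum\zeta+\sum(F_ua+F_yb)-\sum_{\rm action}F_u(a+b).
$$

The last sum has mean zero under $q$. Therefore $\pm\mathbb E_q\sum_{\rm chance}a\le\mathbb E_q\sum(\zeta-\mathcal R)$.

At action steps, $|\zeta|\le\frac{15}8|ub|$. At chance steps, $|\zeta|\le\frac{21}8|a|+\frac14|ub|$. In both cases $|\zeta|\le6$, and Cauchy–Schwarz gives $\zeta^2\le30\mathcal R$. Since $z-z^2\le\log(1+z)$ for $z\ge-\frac12$,

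$$
\zeta-\mathcal R\le30\log(1+\zeta/30).
$$

Under $\mathbb P_\pi$, the increment $b$ is centered at every step and $a$ is centered at chance steps. So $W=\prod(1+\zeta/30)$ is the limit of a positive martingale, and $\mathbb E_\pi W\le1$. The Gibbs variational inequality gives $\mathbb E_q\log W\le\kappa$, which proves the claim. ∎

### A.7 Proof of Theorem 4.3

Fix $t$. Write $\pi=\pi_t$, $J_t=J^r(\pi_t)$, $\tau_t=\tau(\lambda_t)$, $q=q_t$, and $g(\lambda)=g_\pi(\lambda;\tau(\lambda))$. Define $x,X,\psi$ as in Appendix A.3, with the denominator $\alpha$ replaced by $\tau(\lambda)$.

The martingale $X$ is $\frac1{32}$-bounded. By Lemma A.1, $g$ is finite and differentiable, and $\mathbb E_\pi e^{2X}\le K$. Cauchy–Schwarz then gives $\mathbb E_qN<\infty$. Jensen's inequality gives $g(\lambda)\ge\lambda\cdot(d-c_\pi)$.

At $\lambda_t$, let $h(s)=\mathbb E_\pi[e^X\mid s_0=s]$. By the Markov property, the actions under $q$ follow the full-support policy

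$$
\pi_{t+1}(a\mid s)=\frac{\pi(a\mid s)\,e^{x(s,a)}\,[1-\gamma+\gamma Ph(s,a)]}{h(s)},\tag{10}
$$

where $h(s)$ equals the sum of the numerators over $a$.

**One-step bounds.** Let $\kappa=\mathrm{KL}(q\|\mathbb P_\pi)=\mathbb E_qX-\psi$. Direct calculation at $\lambda_t$ gives

$$
\nabla g=d-c_\pi-\mathbb E_q\widetilde C-32\bar C\kappa\mathbf 1,\qquad g=\mathbb E_q\widetilde R-32\bar R\kappa+\lambda_t\cdot\nabla g.
$$

Lemma A.2 therefore yields

$$
c_{\pi_{t+1}}-d\le-\nabla g-2\bar C\kappa\mathbf 1,\qquad g\le J_{t+1}-J_t+\lambda_t\cdot\nabla g.\tag{11}
$$

For a stationary policy $\pi'$, put $\Phi_t'=\mathrm{KL}(\mathbb P_{\pi'}\|\mathbb P_{\pi_t})$. The chain rule gives

$$
\Phi_{t+1}'\le\mathrm{KL}(\mathbb P_{\pi'}\|q)=\Phi_t'-\mathbb E_{\pi'}X+\psi.
$$

By (3), this is

$$
\frac{J^r(\pi')-J_t-g(\lambda_t)+\lambda_t\cdot(d-c_{\pi'})}{\tau_t}\le\Phi_t'-\Phi_{t+1}'.\tag{12}
$$

**(i) Feasible start.** If $\pi_t$ is strictly feasible, then $g$ is nonnegative and coercive on $\lambda\ge0$. A minimizer exists and satisfies $\nabla g\ge0$ and $\lambda_t\cdot\nabla g=0$. By (11), $\pi_{t+1}$ is strictly feasible when $\kappa>0$. When $\kappa=0$, Lemma A.2 shows that the costs are unchanged. Also $J_{t+1}\ge J_t+g(\lambda_t)\ge J_t$.

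Let $S_T=\sum_{t<T}1/\tau_t$. Sum (12) first with $\pi'=\pi^\star$. Then sum it with $\pi'=\pi_0$, using $\Phi_0'=0$ and $J_{t+1}\le J^\star$. This gives

$$
(J^\star-J_T)S_T\le\Phi_0,\qquad \sigma\sum_{t<T}\frac{\|\lambda_t\|_1}{\tau_t}\le\Delta S_T.
$$

The second inequality implies $T=\sum_{t<T}\tau_t/\tau_t\le32(\bar R+\bar C\Delta/\sigma)S_T$. Combining the two proves (i).

**(ii) Arbitrary start.** Optimality over $\mathcal M$ gives $\lambda_t\cdot\nabla g=-\lambda_{\max}\|[-\nabla g]_+\|_\infty$. Put $\Psi_t=J_t-\lambda_{\max}\|[c_{\pi_t}-d]_+\|_\infty$. The lower bound on $g$ and (11) imply

$$
\Psi_t\le J_t+g(\lambda_t)\le\Psi_{t+1}.
$$

Summing (12) with $\pi'=\pi^\star$ gives $(J^\star-\Psi_T)S_T\le\Phi_0$. The bound $\tau_t\le32(\bar R+\bar C\lambda_{\max})$ completes the proof. ∎

### A.8 Proof of Proposition 4.4

Both CMDPs have four actions and two equally likely cost-free initial states. They have absorbing states $z\in\{-1,0,1\}$ with cost $C_{\max}(1+z)/2$. The actions move deterministically to the following values of $z$.

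| | First initial state | Second initial state |
|---|---|---|
| CMDP I | $0,0,0,0$ | $-1,-1,1,1$ |
| CMDP II | $-1,0,0,1$ | $-1,0,0,1$ |

Set $r=\ell c$, so that $B(\ell)$ is uniform. Then $z$ has the same law in both CMDPs. With $b=\gamma\bar C/2$,

$$
C=b(1+z),\qquad \widetilde C=bz,\qquad R=\ell C,\qquad \widetilde R=\ell\widetilde C.
$$

Hence the joint laws agree.

In the variable $x=b(\lambda-\ell)/\alpha$, the costs of $B(\lambda)$ are $b(1-\frac12\tanh x)$ and $b(1-\tanh\frac x2)$. Choose $d=b(1-y)$, with $0<y\le\frac14$ small enough that both optimal multipliers lie below the cap. They correspond to

$$
x_{\rm I}=\operatorname{artanh}(2y),\qquad x_{\rm II}=2\operatorname{artanh}y.
$$

The power series gives $x_{\rm I}-x_{\rm II}\ge2y^3$, and both numbers are at most $2.2y$. Every point is therefore at distance at least $y^3\ge(x^\star)^3/11$ from some $x^\star\in\{x_{\rm I},x_{\rm II}\}$. Errors in the units of $\theta$ are $2/\gamma$ times errors in $x$, which gives the bound $\gamma^2\theta^3/44$. ∎
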